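# Optimized Certainty Equivalent Risk Minimization with One Sample per Step: Optimal Rates for General Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to minimize the Optimized Certainty Equivalent (OCE) risk of a parameterized loss. The guarantees of Gupte, Prashanth and Bhat (2026) use growing batches and require $O(\epsilon^{-2})$, $\tilde O(\epsilon^{-4})$ and $\tilde O(\epsilon^{-8})$ samples for strongly convex, convex and non-convex objectives. We halve all three exponents under weaker assumptions, measuring non-convex stationarity by the Moreau envelope. The utility may be non-smooth and non-Lipschitz, and the losses may be unbounded. For convex losses and small $\epsilon$, we determine the minimax sample complexity up to universal constants. It is $V/(\mu\epsilon)$ for a $\mu$-strongly convex objective and $VD^2/\epsilon^2$ for a convex one. Here $V$ is an explicit noise level and $D$ bounds the initial distance to a minimizer. The $O(1/\epsilon)$ bound persists, with no $\log(1/\epsilon)$ factor, when the objective is strongly convex but the losses are not convex. Our algorithm estimates one scalar threshold per epoch and then takes accelerated prox-linear steps on single samples.

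## 1 Introduction

A decision with a small expected loss can still carry a serious chance of a large loss. The OCE family of risk measures (Ben-Tal and Teboulle 2007) accounts for this through a convex utility $u$. It contains Conditional Value-at-Risk (CVaR), entropic risk and monotone mean-variance risk. Given a loss $F(\theta,\xi)$ and independent samples of $\xi$, we want to minimize

$$\Phi(\theta)=\min_{t\in\mathbb R}\big\{t+\mathbb E\,u(F(\theta,\xi)-t)\big\},\qquad\theta\in\Theta.\tag{1}$$

The difficulty is the unknown threshold $t$. Gupte, Prashanth and Bhat (2026), henceforth GPB, estimate it from a fresh batch of size $k$ at iteration $k$. Their main result (Theorem 7) states the usual stochastic gradient rates in the iteration count $n$, but $n$ iterations use $n(n+1)/2$ samples.

One could instead run stochastic gradient descent on $(\theta,t)$, but this meets two obstacles. First, the natural variance assumptions hold only at the optimal threshold, and the variance may be infinite at smaller thresholds. Second, the joint objective need not be strongly convex, or even convex, when $\Phi$ is. We overcome both obstacles.

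**Table 1.** Sample complexities for strongly convex (SC), convex (C) and non-convex (NC) objectives. The first row lists the bounds as stated by GPB; see Remark 1.

| Reference | Setting | SC | C | NC |
|---|---|---|---|---|
| GPB | twice differentiable $u$ | $O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-4})$ | $\tilde O(\epsilon^{-8})$ |
| Hu et al. 2021 | multilevel oracle, smooth objective | $\tilde O(\epsilon^{-1})$ | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-4})$ |
| Levy et al. 2020 | CVaR or $\chi^2$ penalty, bounded convex losses | – | $\tilde O(\epsilon^{-2})$ | – |
| Meng and Gower 2023 | CVaR, convex losses | – | $O(\epsilon^{-2})$ | – |
| Wei et al. 2026 | entropic risk, bounded convex losses | – | $O(\epsilon^{-2})$ | – |
| This paper | general $u$, convex losses | $\Theta(\epsilon^{-1})$ | $\Theta(\epsilon^{-2})$ | – |
| This paper | general $u$, non-convex losses | $\Theta(\epsilon^{-1})$ | $\tilde O(\epsilon^{-2})$ | $O(\epsilon^{-4})$ |

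**Our contributions.** Our main result, Theorem 1, gives accelerated rates for convex losses and an $O(\epsilon^{-4})$ bound for non-convex objectives. The bounds do not involve the dimension, the range of the losses, or any Lipschitz or curvature constant of $u$. They depend on $u$ only through the two variance bounds that GPB also assume.

Theorem 2 treats the convexity hypothesis of GPB, in which only $\Phi$ is convex or strongly convex. Theorem 3 gives lower bounds that match the leading terms of the two convex cases of Theorem 1 in every parameter. None of our results requires $u$ to be differentiable or the gradient to vanish at the constrained minimizer.

Two facts drive the proofs. A prox-linear step can be analyzed using the population weights at the query point, although the algorithm never computes them. Also, an estimated threshold, however far from the true one, is exactly optimal for a slightly perturbed risk whose difference from $\Phi$ has a small Lipschitz constant.

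**Related work.** Our step is the stochastic prox-linear step (Duchi and Ruan 2018; Davis and Drusvyatskiy 2019). Meng and Gower (2023) apply it to CVaR with a separate step size for the threshold, and theirs is the closest algorithm to ours. Their bound involves the Lipschitz constant of $u$ and the initial threshold error. For exponential utilities, Fagan and Iyengar (2018) use implicit steps and Gladin et al. (2025) truncate the utility. Wei et al. (2026) use a proximal mirror step for the threshold, with constants that depend on the range of the losses.

Multilevel Monte Carlo (MLMC) is the standard way to reduce batch bias (Blanchet and Glynn 2015; Levy et al. 2020; Hu, Chen and He 2021). Applied to the estimator of GPB, it gives our exponents for smooth objectives, but loses powers of $\log(1/\epsilon)$. Theorem 1 has no such loss in its leading terms.

Compositional methods attain $O(1/\epsilon)$ when the outer functions are smooth (Zhang and Lan 2020). This includes entropic risk with bounded losses (Qi et al. 2021). Zhang and Lan show that this rate is impossible for general non-smooth outer functions, even under strong convexity. To our knowledge, an $O(1/\epsilon)$ bound for general OCE risks is new.

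For non-convex losses and Lipschitz $u'$, Jin et al. (2021) obtain $O(\epsilon^{-4})$, and Chen et al. (2023) obtain $O(\epsilon^{-3})$ by variance reduction. Both bounds grow with the Lipschitz constant of $u'$. Ours is uniform over utilities, but does not improve on $\epsilon^{-3}$ for a fixed smooth utility.

We also use accelerated stochastic approximation (Lan 2012), which Chadha, Cheng and Duchi (2022) extended to model-based steps. Our outer loops use restarts (Hazan and Kale 2014), inexact proximal points (Davis and Grimmer 2019), and MLMC estimates of Moreau envelope gradients (Asi et al. 2021).

**Preliminaries.** The norm on $\mathbb R^d$ is Euclidean, and $\Pi_\Theta$ is the projection onto the closed convex set $\Theta$. We write $F_\theta=F(\theta,\xi)$, and $u'_-,u'_+$ for the one-sided derivatives of $u$. The letters $C,C_0,c$ denote positive universal constants, and $\tilde O$ hides logarithms. Our algorithms evaluate each sampled loss, and possibly its gradient, at a single point. Projections and scalar root-finding are treated as exact. All proofs are in the supplementary material.

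## 2 OCE Risk for General Utilities

**Assumption 1.** The utility $u:\mathbb R\to\mathbb R$ is convex and nondecreasing, and $u'_+$ takes a value below $1$ and a value above $1$. The variable $u(F_\theta-t)$ is integrable for all $\theta\in\Theta$ and $t\in\mathbb R$.

**Assumption 2.** Almost surely, $F(\cdot,\xi)$ is differentiable, and on $\Theta$ its gradient is $L$-Lipschitz and has norm at most $M$. Here $L,M>0$.

To allow kinks in $u$, define

$$w^{t,s}(x)=(1-s)\,u'_-(x-t)+s\,u'_+(x-t),\qquad t\in\mathbb R,\ s\in[0,1].$$

Any two of these functions are pointwise comparable. Among the variables $w^{t,s}(F_\theta)$, there is an almost surely unique one with mean $1$ (Appendix A). We call it the *weight* $W_\theta$ and set

$$\Phi'(\theta)=\mathbb E[W_\theta\nabla F_\theta].$$

If $u$ is differentiable, then $W_\theta=u'(F_\theta-t)$ at the optimal threshold, and $\Phi'$ is the gradient expression of GPB.

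**Assumption 3.** There are $\sigma,T>0$ such that, for every $\theta\in\Theta$,

$$\operatorname{Var}(W_\theta)\le\sigma^2,\qquad \mathbb E\|W_\theta\nabla F_\theta-\Phi'(\theta)\|^2\le T^2.$$

The hypotheses of GPB's Theorem 7 imply Assumptions 1–3, which we impose throughout. The noise level is

$$V=T^2+M^2\sigma^2.$$

The second bound in Assumption 3 always holds with $T^2=M^2(1+\sigma^2)$.

**Example 1 (CVaR).** For $u(x)=x^+/\alpha$, we have $0\le W_\theta\le1/\alpha$. So we may take $\sigma^2=1/\alpha-1$ and $V\le2M^2/\alpha$, for any loss distribution.

**Example 2 (Entropic risk).** For $u(x)=(e^{\beta x}-1)/\beta$, we need $\mathbb Ee^{2\beta F_\theta}\le(1+\sigma^2)(\mathbb Ee^{\beta F_\theta})^2$ for all $\theta$.

**Lemma 1.** The function $\Phi$ is $M$-Lipschitz, and for all $x,y\in\Theta$,

$$-\tfrac L2\|x-y\|^2\le\Phi(x)-\Phi(y)-\langle\Phi'(y),x-y\rangle\le\tfrac L2\|x-y\|^2+2M\sigma\|x-y\|.$$

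If the losses $F(\cdot,\xi)$ are convex, then $\Phi$ is convex and $\Phi'(y)$ is a subgradient at $y$.

The first inequality shows that $\Phi+\frac L2\|\cdot\|^2$ is convex. The Moreau envelope

$$\mathcal E(x)=\min_{\theta\in\Theta}\big\{\Phi(\theta)+L\|\theta-x\|^2\big\}$$

is therefore attained at a unique point $p(x)$. We use the following standard facts (see Davis and Drusvyatskiy 2019). The gradient $\nabla\mathcal E(x)=2L(x-p(x))$ is a subgradient of the constrained objective at $p(x)$. If $\Phi$ is convex, then $\mathcal E$ is convex and $2L$-smooth.

**Remark 1 (The stationarity measure).** Lemma 4 of GPB states that $\Phi$ is $L$-smooth, but this fails in general. Take entropic risk with $\Theta=\mathbb R$, $F(\theta,\xi)=\xi\theta$, and $\xi$ uniform on $\{\pm1\}$. The assumptions hold with $L=M=\sigma=T=1$ for every $\beta$. Yet $\Phi(\theta)=\beta^{-1}\log\cosh(\beta\theta)$ has $\Phi''(0)=\beta$, and it tends to $|\theta|$ as $\beta\to\infty$.

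We therefore measure stationarity by $\|\nabla\mathcal E\|$. If $\Theta=\mathbb R^d$ and $\Phi$ is $L'$-smooth, then $\nabla\mathcal E(x)=\nabla\Phi(p(x))$, so

$$\|\nabla\Phi(x)\|\le\Big(1+\frac{L'}{2L}\Big)\|\nabla\mathcal E(x)\|.$$

In that case our result also bounds the gradient itself.

## 3 Threshold Estimation

Fix an integer $n\ge1$ and a point $\theta_0\in\Theta$. Put $b=\sigma\sqrt n$, and let $\operatorname{cl}$ be the projection onto $[1-b,1+b]$. The *clipped utility*

$$v(x)=\int_0^x\operatorname{cl}(u'_+(r))\,dr$$

is convex, nondecreasing and Lipschitz. From $n$ samples, compute the smallest minimizer

$$t_0=\min\operatorname*{argmin}_{t\in\mathbb R}\Big\{t+\frac1n\sum_{j=1}^nv\big(F(\theta_0,\xi_j)-t\big)\Big\}.\tag{2}$$

Our assumptions give no bound on the distance from $t_0$ to the true threshold. The next lemma serves in place of such a bound.

**Lemma 2.** There are functions $\lambda,\chi$ of the sample in (2), with $|\lambda-1|\le\chi$ and $\mathbb E\chi^2\le C\sigma^2/n$, such that the following holds conditionally on that sample. For every $\theta\in\Theta$, there are a number $\tau(\theta)$ and a random variable $U_\theta\in\partial v(F_\theta-\tau(\theta))$ satisfying:

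**(a)** $\mathbb EU_\theta=\lambda$ and $|\tau(\theta)-t_0|\le M\|\theta-\theta_0\|$.

**(b)** $\mathbb E|U_\theta-W_\theta|\le\chi$ and $\mathbb E(U_\theta-W_\theta)^2\le4b\chi+2\sigma^2$.

**(c)** The function $\Psi-\Phi$ is $M\chi$-Lipschitz on $\Theta$, where

$$\Psi(\theta)=\lambda\tau(\theta)+\mathbb E\big[v(F_\theta-\tau(\theta))-v(F_{\theta_0})\big].$$

## 4 OCE Risk Optimization

**The single-sample step.** For $z=(\theta,t)$, write $\|z\|^2=\|\theta\|^2+t^2/M^2$. Given $z$, a query point $y\in\Theta$ and a step size $\eta>0$, draw a fresh $\xi$ and set

$$m(\theta',t')=t'+v\big(F_y+\langle\nabla F_y,\theta'-y\rangle-t'\big),$$

$$z_+=(\theta_+,t_+)=\operatorname*{argmin}_{z'\in\Theta\times\mathbb R}\Big\{m(z')+\frac{\|z'-z\|^2}{2\eta}\Big\}.\tag{3}$$

The solution has the form

$$\theta_+=\Pi_\Theta(\theta-\eta w\nabla F_y),\qquad t_+=t+\eta M^2(w-1),$$

where $w\in\partial v(F_y+\langle\nabla F_y,\theta_+-y\rangle-t_+)$. The argument of $\partial v$ decreases in $w$. Bisection therefore finds $w$ without further evaluations of the loss.

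The step obeys the same inequality as a nearly unbiased gradient step on $\Phi$.

**Lemma 3.** Suppose the losses are convex and $\theta_*$ minimizes $\Phi$. Condition on the sample in (2), and put $z_*=(\theta_*,\tau(\theta_*))$. Then, for all $z\in\Theta\times\mathbb R$, $y\in\Theta$ and $\eta>0$,

$$\begin{aligned}\mathbb E\big[f(y)+\langle f'(y),\theta_+-y\rangle\big]-f(\theta_*)\le{}&\frac{\|z-z_*\|^2-\mathbb E\|z_+-z_*\|^2}{2\eta}-\frac{\mathbb E\|z_+-z\|^2}{4\eta}\\&+\eta S+B\big(\|z-z_*\|+\|y-\theta_*\|\big),\end{aligned}\tag{4}$$

where $f=\Phi$, $S=10V+16M^2b\chi$ and $B=2M\chi$.

**Algorithm for OCE optimization.** An *epoch* takes a point $\theta_0\in\Theta$, a length $n$ and a parameter $\rho>0$.

1. Compute $t_0$ by (2). Set $z_0=(\theta_0,t_0)$ and $x_0=\theta_0$.
2. For $k=1,\dots,n$, with $\alpha_k=\frac2{k+1}$ and $\eta_k=\frac{2k}{\rho n(n+1)}$:
   - set $y_k=(1-\alpha_k)x_{k-1}+\alpha_k\theta_{k-1}$;
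   - obtain $z_k=(\theta_k,t_k)$ from $z_{k-1}$ by (3), with query point $y_k$ and step size $\eta_k$;
   - set $x_k=(1-\alpha_k)x_{k-1}+\alpha_k\theta_k$.
3. Return $x_n$.

We state the analysis of the loop for a general objective, because we also apply it to $\mathcal E$.

**Lemma 4.** Let $f$ be convex on $\Theta$, with minimizer $\theta_*$ and subgradients $f'$ satisfying

$$f(x)\le f(y)+\langle f'(y),x-y\rangle+\tfrac{L_f}2\|x-y\|^2+H\|x-y\|.$$

Run the loop with any steps of bounded length that satisfy (4) conditionally on the past, with fixed $S$, $B$ and $z_*$. The threshold coordinate may be absent. If $n\ge4\sqrt{L_f/\rho}$, then

$$\mathbb Ef(x_n)-f(\theta_*)\le\rho\|z_0-z_*\|^2+\frac8\rho\Big(\frac{S+2H^2}n+B^2\Big).$$

**Proposition 1.** Suppose the losses are convex and $\theta_*$ minimizes $\Phi$. For any $\rho,\delta>0$, an epoch of length $n=\lceil4\sqrt{L/\rho}+C_0V/\delta^2\rceil$ uses $2n$ samples and satisfies, with $f=\Phi$,

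$$\mathbb Ef(x_n)-f(\theta_*)\le2\rho\|\theta_0-\theta_*\|^2+\frac{\delta^2}\rho.\tag{5}$$

Chaining epochs as described in Appendix D gives our main result. The conditions $\mu\le L$ and $\epsilon\le LD^2$ below can always be met by increasing $L$.

**Theorem 1.** Suppose Assumptions 1–3 hold, and let $\epsilon>0$. In each case below, the algorithm returns $\hat\theta\in\Theta$ after a deterministic number $N$ of samples.

***Strongly convex case:*** Suppose the losses are convex and $\Phi$ is $\mu$-strongly convex, with $\mu\le L$. Then $\mathbb E\Phi(\hat\theta)-\Phi(\theta_*)\le\epsilon$, and hence $\mathbb E\|\hat\theta-\theta_*\|^2\le2\epsilon/\mu$, with

$$N\le C\left(\frac V{\mu\epsilon}+\sqrt{\frac L\mu}\,\log\Big(e+\frac{M^2}{\mu\epsilon}\Big)\right).$$

***Convex case:*** Suppose the losses are convex, some minimizer satisfies $\|\theta_0-\theta_*\|\le D$, and $\epsilon\le LD^2$. Then $\mathbb E\Phi(\hat\theta)-\Phi(\theta_*)\le\epsilon$ with

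$$N\le C\left(\frac{VD^2}{\epsilon^2}+\sqrt{\frac{LD^2}\epsilon}\right).$$

***Non-convex case:*** Suppose only that $\Phi(\theta_0)-\inf_\Theta\Phi\le\Delta$ for some $\Delta>0$. Then $\mathbb E\|\nabla\mathcal E(\hat\theta)\|^2\le\epsilon^2$ with

$$N\le C\Big(1+\frac{L\Delta}{\epsilon^2}\Big)\Big(1+\frac V{\epsilon^2}\Big).$$

The next result drops the convexity of the losses in the first two cases.

**Theorem 2.** Suppose Assumptions 1–3 hold. In each case below, there is an algorithm with $\mathbb E\Phi(\hat\theta)-\Phi(\theta_*)\le\epsilon$.

***Strongly convex case:*** If $\Phi$ is $\mu$-strongly convex with $\mu\le L$, then, with $\Lambda=\log(e+L/\mu)$,

$$\mathbb EN\le C\left(\frac{\Lambda^2V}{\mu\epsilon}+\Lambda\sqrt{\frac L\mu}\,\log^2\Big(e+\frac{M^2}{\mu\epsilon}\Big)\right).$$

***Convex case:*** If $\Phi$ is convex, $\|\theta_0-\theta_*\|\le D$ and $\epsilon\le LD^2$, then, with $\Lambda=\log(e+LD^2/\epsilon)$,

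$$\mathbb EN\le C\left(\frac{\Lambda^2VD^2}{\epsilon^2}+\Lambda\sqrt{\frac{LD^2}\epsilon}\,\log\Big(e+\frac{MD}\epsilon\Big)\right).$$

Thus, under the hypotheses of GPB, the strongly convex error with $N$ expected samples improves from $O(N^{-1/2})$ to $O(N^{-1})$. The convex error improves from $\tilde O(N^{-1/4})$ to $O(N^{-1/2}\log N)$.

**Lower bounds.** Both terms of $V$ are necessary.

**Theorem 3.** Fix $L,M,\sigma>0$ and $0<T\le M\sqrt{1+\sigma^2}$. Fix also $\mu\in(0,L]$ in the strongly convex case, or $D>0$ in the convex case. Let $\epsilon$ be sufficiently small in terms of these parameters. Suppose an algorithm has expected error at most $\epsilon$ on every problem in the corresponding case of Theorem 1. Then, on some such problem,

$$\mathbb EN\ge\frac{cV}{\mu\epsilon}\qquad\text{or}\qquad\mathbb EN\ge\frac{cVD^2}{\epsilon^2},$$

respectively. This holds even if $d=1$, $u$ is infinitely differentiable, and the algorithm knows $u$ and $F$ and observes the samples themselves.

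## 5 Conclusions

Growing batches are not needed for OCE minimization. For convex losses, one threshold estimate per epoch and one sample per step attain the minimax sample complexity, with no smoothness or growth condition on the utility beyond Assumptions 1 and 3. Our schedules need the target accuracy and the problem constants, including $M$, $\sigma$ and $T$, whereas the method of GPB is anytime. We have not shown that the factors $\Lambda^2$ in Theorem 2 are necessary, and we prove no lower bound in the non-convex case.

# Supplementary Material

**Organization.** Appendix A treats the weights and Lemma 1, and Appendix B treats threshold estimation. Appendix C analyzes one epoch. Appendix D proves Theorems 1 and 2, and Appendix E proves Theorem 3.

## A Properties of the OCE Risk

### A.1 Existence of the weights

The function $w^{t,s}$ is nondecreasing in $s$, and $w^{t,s}\ge w^{t',s'}$ whenever $t<t'$. So the family is totally ordered, and it remains so after clipping. Each $w^{t,s}(F_\theta)$ is integrable, because $0\le u'_+(x)\le u(x+1)-u(x)$.

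Let $\phi$ be the identity or $\operatorname{cl}$, and put $h(t,s)=\mathbb E\phi(w^{t,s}(F_\theta))$. We use the following property repeatedly.

> **Intermediate values.** If $t_1\le t_2$ and $h(t_2,0)\le\ell\le h(t_1,1)$, then $h(t,s)=\ell$ for some $t\in[t_1,t_2]$ and $s\in[0,1]$.

To prove it, let $t=\sup\{t'\in[t_1,t_2]:h(t',1)\ge\ell\}$. By dominated convergence, $h(\cdot,1)$ is left-continuous and $h(\cdot,0)$ is right-continuous. Hence $h(t,0)\le\ell\le h(t,1)$, and continuity in $s$ gives the claim.

By Assumption 1, $h>1$ for very negative $t$ and $h<1$ for very large $t$. So a weight $W_\theta$ with mean one exists. It is almost surely unique, since comparable variables with equal means agree almost surely. Its threshold $t_\theta$ attains the minimum in (1), by the subgradient inequality for $u$.

### A.2 Proof of Lemma 1

Convexity of $u$ gives

$$u(F_x-t_x)\ge u(F_y-t_y)+W_y(F_x-F_y-t_x+t_y).$$

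Take expectations, use $\mathbb EW_y=1$, and repeat with $x$ and $y$ exchanged. This gives

$$\mathbb E[W_y(F_x-F_y)]\le\Phi(x)-\Phi(y)\le\mathbb E[W_x(F_x-F_y)].\tag{6}$$

The weights are nonnegative with mean one, so $\Phi$ is $M$-Lipschitz.

By Assumption 2, the left side of (6) is within $\frac L2\|x-y\|^2$ of $\langle\Phi'(y),x-y\rangle$. If the losses are convex, it is at least this inner product. The right side exceeds the left by at most

$$M\|x-y\|\,\mathbb E|W_x-W_y|\le2M\sigma\|x-y\|.$$

These bounds give all the claims. ∎

## B Threshold Estimation: Proof of Lemma 2

The objective in (2) is coercive, since $v$ has slopes on both sides of $1$. By optimality of $t_0$ and continuity in $s$, there is a smallest $s_0\in[0,1]$ such that $\hat\omega=\operatorname{cl}\circ w^{t_0,s_0}$ satisfies

$$\frac1n\sum_{j=1}^n\hat\omega(F(\theta_0,\xi_j))=1.$$

Taking the expectation over a fresh sample, define

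$$\lambda=\mathbb E\hat\omega(F_{\theta_0}),\qquad\chi=|\lambda-1|+\frac{\sigma^2}{2b}.$$

Write $\bar W_\theta=\operatorname{cl}(W_\theta)$. The inequality $(|x|-b)^+\le x^2/(4b)$ gives

$$\mathbb E|\bar W_\theta-W_\theta|\le\frac{\sigma^2}{4b}.\tag{7}$$

Any variable $Y=\operatorname{cl}(w^{t,s}(F_\theta))$ is comparable with $\bar W_\theta$. Therefore

$$\mathbb E|Y-\bar W_\theta|=|\mathbb EY-\mathbb E\bar W_\theta|\le|\mathbb EY-1|+\frac{\sigma^2}{4b}.\tag{8}$$

**The bound on $\chi$.** Fix $r>0$ such that the event $\{\lambda>1+r\}$ is nonempty. By the intermediate value property, there is a deterministic function $\omega=\operatorname{cl}\circ w^{t,s}$ such that $Y=\omega(F_{\theta_0})$ has mean $1+r$.

On the event $\{\lambda>1+r\}$, the total order forces $\omega\le\hat\omega$ pointwise. The sample mean of $Y$ is then at most $1$, which is $r$ below its expectation.

Both $Y$ and $\bar W_{\theta_0}$ lie in $[1-b,1+b]$. So (8) gives

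$$\operatorname{Var}(Y)\le\mathbb E(Y-1)^2\le\mathbb E(\bar W_{\theta_0}-1)^2+2b\,\mathbb E|Y-\bar W_{\theta_0}|\le\tfrac32\sigma^2+2br.$$

Since $|Y-\mathbb EY|\le2b$, Bernstein's inequality yields

$$P(\lambda>1+r)\le\exp\Big(-\frac{nr^2}{2\operatorname{Var}(Y)+4br/3}\Big)\le\exp\Big(-\frac{nr^2}{3\sigma^2+6br}\Big).$$

The event $\{\lambda<1-r\}$ is bounded in the same way, using a function with mean $1-r$. Substituting $b=\sigma\sqrt n$, we get

$$P\big(|\lambda-1|>x\sigma/\sqrt n\big)\le2\exp\Big(-\frac{x^2}{3+6x}\Big),\qquad x>0.$$

Integrating this tail and using $\sigma^2/(2b)=\sigma/(2\sqrt n)$ proves $\mathbb E\chi^2\le C\sigma^2/n$.

**Part (a).** Let $r=M\|\theta-\theta_0\|$. Since $|F_\theta-F_{\theta_0}|\le r$,

$$w^{t_0+r,0}(F_\theta)\le w^{t_0,s_0}(F_{\theta_0})\le w^{t_0-r,1}(F_\theta).$$

Clip these variables and take expectations. The intermediate value property gives $\tau(\theta)\in[t_0-r,t_0+r]$ and $s\in[0,1]$ such that $U_\theta=\operatorname{cl}(w^{\tau(\theta),s}(F_\theta))$ has mean $\lambda$. This variable lies in $\partial v(F_\theta-\tau(\theta))$.

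**Part (b).** The first bound is the sum of (7) and (8), with $Y=U_\theta$. For the second, use $|U_\theta-\bar W_\theta|\le2b$ and $|\bar W_\theta-W_\theta|\le|W_\theta-1|$:

$$\mathbb E(U_\theta-W_\theta)^2\le2\mathbb E(U_\theta-\bar W_\theta)^2+2\mathbb E(\bar W_\theta-W_\theta)^2\le4b\chi+2\sigma^2.$$

**Part (c).** The integrand defining $\Psi(\theta)$ is bounded, because $v$ is Lipschitz. All the $U_\theta$ have the same mean $\lambda$, so the argument for (6) gives

$$\mathbb E[U_y(F_x-F_y)]\le\Psi(x)-\Psi(y)\le\mathbb E[U_x(F_x-F_y)].\tag{9}$$

In particular, $\Psi$ is Lipschitz.

Restrict $\Phi$ and $\Psi$ to a segment of $\Theta$ with unit direction $\nu$. Both restrictions are differentiable at almost every interior point $y$. At such a point, the left inequalities in (6) and (9) provide differentiable minorants that touch at $y$. The two derivatives must therefore be $\mathbb E[W_y\langle\nabla F_y,\nu\rangle]$ and $\mathbb E[U_y\langle\nabla F_y,\nu\rangle]$. By (b), these differ by at most $M\chi$. Integrating along the segment proves (c). ∎

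## C OCE Optimization

### C.1 Proof of Lemma 3

Write $g=\nabla F_y$, $U=U_y$ and $\tau_*=\tau(\theta_*)$. Strong convexity of the objective in (3) gives

$$m(z_+)-m(z_*)\le\frac{\|z-z_*\|^2-\|z_+-z_*\|^2-\|z_+-z\|^2}{2\eta}.\tag{10}$$

The loss is convex and $v$ is nondecreasing, so

$$m(z_*)\le\tau_*+v(F_{\theta_*}-\tau_*).$$

We bound $m(z_+)$ from below by the tangent to $v$ with slope $U$:

$$m(z_+)\ge t_++v(F_y-\tau(y))+U\big(\langle g,\theta_+-y\rangle-t_++\tau(y)\big).$$

Subtracting, we obtain

$$m(z_+)-m(z_*)\ge R+U\langle g,\theta_+-y\rangle+(1-U)(t_+-\tau_*),\tag{11}$$

where

$$R=U(\tau(y)-\tau_*)+v(F_y-\tau(y))-v(F_{\theta_*}-\tau_*).$$

By Lemma 2(a) and (c),

$$\mathbb ER=\Psi(y)-\Psi(\theta_*)\ge\Phi(y)-\Phi(\theta_*)-M\chi\|y-\theta_*\|.$$

Put $\zeta=Ug-\Phi'(y)$. The last two terms of (11) sum to $\langle\Phi'(y),\theta_+-y\rangle+I_1+I_2$, where

$$I_1=\langle\zeta,\theta-y\rangle+(1-U)(t-\tau_*),\qquad I_2=\langle\zeta,\theta_+-\theta\rangle+(1-U)(t_+-t).$$

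In $I_1$, only $\zeta$ and $U$ depend on the new sample. Lemma 2 gives $\|\mathbb E\zeta\|\le M\chi$ and $|1-\lambda|\le\chi$. Hence

$$\mathbb EI_1\ge-M\chi\big(\|\theta-y\|+|t-\tau_*|/M\big)\ge-M\chi\big(2\|z-z_*\|+\|y-\theta_*\|\big).$$

For $I_2$, Young's inequality gives

$$I_2\ge-\frac{\|z_+-z\|^2}{4\eta}-\eta\big(\|\zeta\|^2+M^2(1-U)^2\big).$$

By Assumption 3 and Lemma 2(b),

$$\mathbb E\big[\|\zeta\|^2+M^2(1-U)^2\big]\le2V+4M^2\,\mathbb E(U-W_y)^2\le S.$$

Taking expectations in (10) and (11) and inserting these bounds proves (4). ∎

### C.2 Proof of Lemma 4

Put $A_k=k(k+1)/2$ and $\gamma=1/(\rho A_n)$. Then $\alpha_k=k/A_k$ and $\eta_k=\gamma k$. The condition on $n$ gives $L_f\le1/(8\gamma)$.

Let $\ell_k(\theta)=f(y_k)+\langle f'(y_k),\theta-y_k\rangle$ and $d_k=\|\theta_k-\theta_{k-1}\|$. We have $x_k-y_k=\alpha_k(\theta_k-\theta_{k-1})$ and $\ell_k(x_{k-1})\le f(x_{k-1})$. The upper bound on $f$ therefore gives

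$$A_kf(x_k)\le A_{k-1}f(x_{k-1})+k\,\ell_k(\theta_k)+L_fd_k^2+Hkd_k.\tag{12}$$

Moreover,

$$L_fd_k^2+Hkd_k-\frac{d_k^2}{4\gamma}\le Hkd_k-\frac{d_k^2}{8\gamma}\le2\gamma H^2k^2.\tag{13}$$

Let $r_k^2=\mathbb E\|z_k-z_*\|^2$ and $\bar r=\max_{0\le k\le n}r_k$, which is finite. Each $y_k$ is a deterministic convex combination of $\theta_0,\dots,\theta_{k-1}$, so $\mathbb E\|y_k-\theta_*\|\le\bar r$.

Multiply (4) by $k$, combine it with (12) and (13), and sum over the steps. For $0\le k\le n$, this yields

$$A_k\,\mathbb E[f(x_k)-f(\theta_*)]+\frac{r_k^2}{2\gamma}\le\frac{r_0^2}{2\gamma}+\gamma n^3(S+2H^2)+2BA_n\bar r\le Q+\frac{\bar r^2}{4\gamma},$$

where

$$Q=\frac{r_0^2}{2\gamma}+\gamma n^3(S+2H^2)+4\gamma A_n^2B^2.$$

Choosing $k$ with $r_k=\bar r$ shows that $\bar r^2/(4\gamma)\le Q$. Choosing $k=n$ then bounds the expected error by $2Q/A_n$. Since $A_n^2\ge n^4/4$, this is at most the stated bound. ∎

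### C.3 Proof of Proposition 1

Condition on the sample in (2). The steps have bounded length because $v$ is Lipschitz. By Lemmas 1 and 3, Lemma 4 applies with $L_f=L$ and $H=2M\sigma$. Lemma 2(a) gives $\|z_0-z_*\|^2\le2\|\theta_0-\theta_*\|^2$.

Now average over the sample in (2). From $\mathbb E\chi^2\le C\sigma^2/n$ and $b=\sigma\sqrt n$, we get $\mathbb ES\le CV$ and $\mathbb EB^2\le CV/n$. The expected error is therefore at most

$$2\rho\|\theta_0-\theta_*\|^2+\frac{C_0V}{\rho n}$$

for a universal $C_0$. This implies (5). ∎

## D Algorithms for OCE Optimization and Their Convergence Rates

The schedules in D.1 and D.2 are stated for any objective $f$ with an epoch procedure satisfying (5). Every epoch uses fresh samples.

### D.1 Theorem 1: strongly convex case

Suppose that

$$f(x)-f(\theta_*)\ge\tfrac\mu2\|x-\theta_*\|^2\ \text{ on }\Theta,\qquad f(\theta_0)-f(\theta_*)\le\Delta_0:=\frac{2M^2}\mu.\tag{14}$$

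Both conditions hold for $f=\Phi$, by strong convexity and the Lipschitz bound.

If $\epsilon\ge\Delta_0$, return $\theta_0$. Otherwise, run $\lceil\log_2(\Delta_0/\epsilon)\rceil$ epochs, each starting from the previous output. In epoch $i$, use

$$\rho=\mu/16,\qquad\delta_i^2=2^{-i-1}\rho\Delta_0.$$

By (5) and (14), the expected errors $e_i$ satisfy

$$e_i\le\tfrac14e_{i-1}+2^{-i-1}\Delta_0.$$

Induction gives $e_i\le2^{-i}\Delta_0$, so the final error is at most $\epsilon$. The schedule also satisfies

$$\min_i\delta_i^2\ge\frac{\mu\epsilon}{64},\qquad\sum_i\delta_i^{-2}\le\frac{128}{\mu\epsilon}.\tag{15}$$

Summing the epoch lengths from Proposition 1 gives the bound on $N$. ∎

### D.2 Theorem 1: convex case

Run one epoch with $\rho=\epsilon/(4D^2)$ and $\delta^2=\epsilon^2/(8D^2)$. Each term on the right of (5) is at most $\epsilon/2$. Proposition 1 gives the bound on $N$. ∎

### D.3 Theorem 1: non-convex case

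For $x\in\Theta$, consider the *proximal subproblem* with losses and domain

$$F(\theta,\xi)+L\|\theta-x\|^2,\qquad\Theta_x=\{\theta\in\Theta:\|\theta-x\|\le M/L\}.$$

Adding a deterministic quantity to the loss shifts the threshold and leaves the weight unchanged. The subproblem's objective is thus $\Phi_x(\theta)=\Phi(\theta)+L\|\theta-x\|^2$, which is $L$-strongly convex by Lemma 1. Its minimizer is $p(x)$, which belongs to $\Theta_x$ because

$$L\|p(x)-x\|^2\le\Phi(x)-\Phi(p(x))\le M\|p(x)-x\|.$$

The new losses are convex. On $\Theta_x$, they satisfy our assumptions with $(L,M,\sigma,T)$ replaced by $(3L,3M,\sigma,T+2M\sigma)$. Their noise level is at most $17V$.

Run one epoch on this subproblem from $x$, with $\rho=L/8$ and $\delta=\epsilon/16$. It uses at most $C(1+V/\epsilon^2)$ samples. By (5), its output $x^+$ satisfies

$$\mathbb E\Phi(x^+)\le\mathbb E\Phi_x(x^+)\le\mathcal E(x)+\frac L4\|x-p(x)\|^2+\frac{8\delta^2}L.$$

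Strong convexity gives $\mathcal E(x)\le\Phi(x)-\frac L2\|x-p(x)\|^2$. Hence

$$\mathbb E\Phi(x^+)\le\Phi(x)-\frac{\|\nabla\mathcal E(x)\|^2}{16L}+\frac{8\delta^2}L.$$

Starting at $\theta_0$, repeat the update $x\leftarrow x^+$ a total of $K=\lceil32L\Delta/\epsilon^2\rceil$ times. Let $\hat\theta$ be uniform among the $K$ centers used. Telescoping gives

$$\mathbb E\|\nabla\mathcal E(\hat\theta)\|^2\le\frac{16L\Delta}K+128\delta^2\le\epsilon^2.$$

The total number of samples is at most $CK(1+V/\epsilon^2)$. ∎

### D.4 Proof of Theorem 2

We minimize the convex, $2L$-smooth function $\mathcal E$ over $\Theta$. It is minimized at $\theta_*$, with $\mathcal E(\theta_*)=\Phi(\theta_*)$.

**Part I: estimating the gradient.** Fix $y\in\Theta$ and $a>0$. Apply D.1 to the proximal subproblem centered at $y$, with accuracy $a^2/(8L)$. Using at most

$$C\big(\log(e+M/a)+V/a^2\big)\tag{16}$$

samples, we obtain $\hat p\in\Theta_y$ with

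$$\mathbb E\Phi_y(\hat p)\le\mathcal E(y)+\frac{a^2}{8L}.\tag{17}$$

By $L$-strong convexity, the bounded vector $\hat g=2L(y-\hat p)$ satisfies $\mathbb E\|\hat g-\nabla\mathcal E(y)\|^2\le a^2$.

**Part II: an epoch for $\mathcal E$.** We combine these estimates by MLMC, in the manner of Asi et al. (2021). Given $0<\rho\le L$ and $\delta>0$, set

$$n=\lceil4\sqrt{2L/\rho}\rceil,\qquad J=\lceil\log_2n\rceil,\qquad a^2=\frac{\delta^2}{176},\qquad q_j=\min\Big\{1,\frac{J2^j}n\Big\}.$$

Let $\hat g_j$ and $\hat g'_j$ be outputs of Part I with $a$ replaced by $2^{j/2}a$. Let $\iota_j$ be Bernoulli with mean $q_j$, and take all these variables independent. Define

$$G=\hat g_J+\sum_{j=0}^{J-1}\frac{\iota_j}{q_j}\big(\hat g_j-\hat g'_{j+1}\big),$$

computing a difference only when $\iota_j=1$.

The means telescope, so $\mathbb EG=\mathbb E\hat g_0$. Thus $\zeta=G-\nabla\mathcal E(y)$ satisfies $\|\mathbb E\zeta\|\le a$. Next, $\mathbb E\|\hat g_j-\hat g'_{j+1}\|^2\le6\cdot2^ja^2$ and $n\le2^J\le2n$. By independence,

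$$\mathbb E\|\zeta\|^2\le a^2+2^Ja^2+6a^2\sum_{j<J}2^j\Big(1+\frac n{J2^j}\Big)\le21na^2.$$

By (16), the expected cost of $G$ is at most

$$C\Big(J\log(e+M/a)+\frac{J^2V}{na^2}\Big).$$

Take the step $\theta_+=\Pi_\Theta(\theta-\eta G)$. Convexity of $\mathcal E$ gives

$$\mathcal E(y)+\langle\nabla\mathcal E(y),\theta_+-y\rangle-\mathcal E(\theta_*)\le\langle G,\theta_+-\theta_*\rangle-\langle\zeta,\theta_+-\theta\rangle-\langle\zeta,\theta-\theta_*\rangle.$$

The first term on the right is at most the right side of (10), with $z=\theta$. The second is at most $\eta\|\zeta\|^2+\|\theta_+-\theta\|^2/(4\eta)$. The third has expectation at most $a\|\theta-\theta_*\|$. So (4) holds with $f=\mathcal E$, $S=21na^2$ and $B=a$.

Lemma 4, with $L_f=2L$ and $H=0$, now gives (5) for $f=\mathcal E$. The expected cost of this epoch is at most

$$C\Big(J\sqrt{L/\rho}\,\log(e+M/\delta)+\frac{J^2V}{\delta^2}\Big),\qquad\text{where }J\le C\log(e+L/\rho).\tag{18}$$

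The number of levels $J$ depends on $L/\rho$ but not on $\delta$. This is why no $\log(1/\epsilon)$ enters the leading term in the strongly convex case.

**Part III: the schedules.** In the convex case, apply D.2 to $\mathcal E$ with accuracy $\epsilon/2$.

In the strongly convex case, $\mu\le L$ gives

$$\mathcal E(x)-\mathcal E(\theta_*)\ge\min_{\theta\in\mathbb R^d}\Big\{\frac\mu2\|\theta-\theta_*\|^2+L\|\theta-x\|^2\Big\}\ge\frac\mu3\|x-\theta_*\|^2.$$

Also $\mathcal E\le\Phi$ on $\Theta$. So (14) holds for $\mathcal E$ with $2\mu/3$ in place of $\mu$, and we apply D.1 with accuracy $\epsilon/2$.

In both cases we obtain $x\in\Theta$ with $\mathbb E\mathcal E(x)\le\Phi(\theta_*)+\epsilon/2$. The stated costs follow from (18), together with (15) in the strongly convex case.

Finally, run Part I at $x$ with $a^2=4L\epsilon$, and return $\hat p$. Since $\Phi\le\Phi_x$, (17) gives $\mathbb E\Phi(\hat p)\le\Phi(\theta_*)+\epsilon$. The cost (16) of this last call is absorbed in the stated bounds, using $\mu\le L$ or $\epsilon\le LD^2$. ∎

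## E Lower Bounds: Proof of Theorem 3

We use the two-point method, with $\Theta=[-R,R]$ and $\theta_0=0$.

- In the strongly convex case, put $s=4\sqrt{\mu\epsilon}$ and $R=s/\mu$.
- In the convex case, put $\mu=0$, $s=8\epsilon/D$ and $R=D$.

In both cases $|\mu\theta|\le s$ on $\Theta$, and $s\to0$ as $\epsilon\to0$.

We construct pairs of problems that share $u$ and $F$ and differ only in the law $P_\pm$ of $\xi$. Their objectives will be

$$\Phi_\pm(\theta)=\tfrac\mu2\theta^2\pm s\theta+\text{constant}.\tag{19}$$

An output $\hat\theta\ge0$ has error at least $8\epsilon$ under $P_+$, as does an output $\hat\theta\le0$ under $P_-$. By Markov's inequality, each of these events has probability at most $1/8$. The two laws of the algorithm's transcript are thus at total variation distance at least $3/4$.

By Pinsker's inequality, their Kullback–Leibler divergence exceeds $1$. We may assume $\mathbb E_+N<\infty$. The chain rule then bounds this divergence by $\mathbb E_+N\cdot\mathrm{KL}(P_+\|P_-)$, so

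$$\mathbb E_+N\ge\frac1{\mathrm{KL}(P_+\|P_-)}.\tag{20}$$

For Bernoulli laws we use $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$.

**The term $T^2$.** Let $T_0=\min\{T,M/2\}$, and suppose $s\le T_0/2$. Let $\xi\in\{-1,1\}$ have mean $\pm s/T_0$ under $P_\pm$, and set

$$F(\theta,\xi)=\tfrac\mu2\theta^2+T_0\xi\theta.$$

Then $|\nabla F|\le M$ and $|F|\le MR$. Choose a smooth utility satisfying Assumption 1 with $u(x)=x$ on $[-MR,MR]$. Then $W_\theta=1$, Assumptions 2 and 3 hold, and the objectives have the form (19). Moreover,

$$\mathrm{KL}(P_+\|P_-)\le\frac{6s^2}{T_0^2}.$$

**The term $M^2\sigma^2$.** Let $\kappa=1+\sigma^2$, and suppose $s<M/4$. Choose a smooth convex $u$ with $u'=0$ on $(-\infty,0]$ and $u'=\kappa$ on $[1,\infty)$. Let $\xi\in\{0,1\}$, with

$$P_-(\xi=1)=\frac1\kappa,\qquad P_+(\xi=1)=\frac{1-4s/M}\kappa.$$

With $h(\theta)=\frac\mu2\theta^2-s\theta$, set

$$F(\theta,0)=h(\theta)+\tfrac M2\theta,\qquad F(\theta,1)=h(\theta)+MR+1.$$

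These losses are convex and satisfy Assumption 2.

Write $p=P(\xi=1)$ and $w_0=(1-\kappa p)/(1-p)\in[0,1)$. Choose $t$ such that $F(\theta,0)-t\in[0,1]$ and $u'(F(\theta,0)-t)=w_0$. Since $F(\theta,1)\ge F(\theta,0)+1$, we have $u'(F(\theta,1)-t)=\kappa$. These two values average to one, so they are the values of $W_\theta$. Consequently,

$$\Phi'(\theta)=h'(\theta)+\tfrac M2(1-\kappa p)=\mu\theta\pm s,$$

which gives (19).

Since $0\le W_\theta\le\kappa$, its variance is at most $\kappa-1=\sigma^2$. Also,

$$|W_\theta\nabla F_\theta|\le\max\{2\kappa s,\ 4\kappa s/\sigma^2\},$$

which is at most $T$ for small $s$. So Assumption 3 holds. Finally,

$$\mathrm{KL}(P_+\|P_-)\le\frac{16s^2}{M^2\sigma^2}.$$

**Combining the two pairs.** The condition $T^2\le M^2(1+\sigma^2)$ implies $V\le4T_0^2+2M^2\sigma^2$. By (20), one of the two pairs forces $\mathbb E_+N\ge cV/s^2$. Substituting the two values of $s$ proves the theorem. ∎
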